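\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nrank}{nrank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CP}{\overline{\mathbb{C}}_+}
\newtheorem{assmp}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\newtheorem{lem}{\bf Lemma}
\newtheorem{thm}{\bf Theorem}
\newtheorem{defin}{\bf Definition}
\newtheorem{problem}{\bf Problem}

\begin{document}
\title{Data-Driven Cooperative Output Regulation of Identical Linear Agents: Rank Conditions and a Radon--Hurwitz Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning designs of the distributed internal model for unknown identical linear followers rest on sufficient rank conditions that are quadratic in the dimension of the augmented follower. In this paper, we ask which data are actually needed. We consider noise-free integral samples of the followers' states, inputs and outputs, an exosystem with known minimal polynomial, and a static digraph rooted at the leader. The control law is linear and time-invariant, of any order, and must work for all disturbance and reference matrices. We give three conditions on the pooled data, each of which yields an explicit control law. We then show that one of them must hold, except possibly for a degenerate class of data. This class is empty if the exosystem matrix is singular or some strongly connected component of the followers has a size not divisible by four. For controllable, non-resonant followers with $n$ states, $m$ inputs and $p$ outputs, data of rank $n+p$ generically suffice, and data of rank below $n+p-1$ never do. If moreover the exogenous signals are constant and signals may be relayed along the graph, rank $n+p-1$ can suffice exactly when the size of every component has Radon--Hurwitz number at least $m-p+2$.
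\end{abstract}

\section{Introduction}
The cooperative output regulation problem (CORP) asks a group of followers to track a reference and reject disturbances, both generated by a leader, under the constraints of a communication graph. When the model is known, it can be solved by a distributed observer \cite{su2011} or by a distributed internal model \cite{su2013,cai2022}. The latter extends the classical robust regulator \cite{FW,huang2004}.

For unknown followers, reference \cite{gao2022} combined the distributed internal model with reinforcement learning for single-input single-output followers over acyclic graphs. Lin and Huang \cite{lin2025} extended this to identical multi-input multi-output followers over any static digraph rooted at the leader. They also lowered the required rank of the data to
\begin{equation}\label{old}
\tfrac12(n+n_z)(n+n_z+1)+n(m+q),
\end{equation}
where $n$, $m$, $q$ and $n_z$ are the dimensions of the state, the input, the exosystem and the internal model. Reference \cite{hlin2026} treats output feedback, again under a quadratic rank condition. For a single plant, \cite{zhu2026} recently reduced the rank to $n+n_z+m+q$. References \cite{hu2024,bosso2025} use the known modes of the exosystem to avoid measuring its state, and \cite{liu2025} treats that state as bounded noise, also for networks.

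All these conditions are only sufficient. Exact conditions are the subject of data informativity \cite{waarde2020}. This notion has been applied to the regulator equations \cite{trentelman2022}, to output synchronization with measured disturbances \cite{jiao2021}, and to robust regulation of one plant \cite{zhuchen2024}. Reference \cite{shakouri2025} showed that knowing a plant to be stabilizable can weaken the conditions for stabilizing it. The extension of informativity to robust cooperative regulation is suggested as a research direction in \cite{gul2026}.

However, the network problem does not reduce to the problem for one plant. The same unknown matrices appear in every follower, and a control law can exploit this repetition. For example, two identical followers can be regulated by a fixed linear law even when the sign of their input gain is unknown (Remark \ref{rem:ex}).

In this paper, we keep the system and the standing assumptions of \cite{lin2025}, use noise-free data, and allow all linear time-invariant laws compatible with the graph. We make three improvements. First, we replace \eqref{old} by three alternative conditions, each with an explicit control law. The design needs no measurement or estimate of the leader's state and no initial stabilizing gain. Second, we show that one of these conditions is necessary, except possibly for the degenerate data of Definition \ref{def:deg} (Theorem \ref{thm:main}). Third, for controllable followers with $p$ outputs, we show that the least sufficient rank is $n+p$ or $n+p-1$ (Theorem \ref{thm:rank}). It is $n+p$ whenever some strongly connected component of the followers has odd size. For constant exogenous signals we determine it for every such rooted graph, in terms of Radon--Hurwitz numbers.

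Section \ref{sec2} collects known results and formulates the problem. Section \ref{sec3} gives the three designs, and Section \ref{sec4} proves necessity. Section \ref{sec5} treats the least rank, and Section \ref{sec6} concludes.

\textbf{Notation} $\CP$ is the closed right half-plane, and zero counts as an imaginary number. $\sigma(\cdot)$ is the spectrum, $\otimes$ the Kronecker product, and $\col$ stacks its arguments. $\nrank$ is the rank over the field $\R(s)$. The transpose $(\cdot)^T$ involves no conjugation. Void matrices are allowed.

\section{Preliminary}\label{sec2}
As in \cite{lin2025}, the followers $i=1,\dots,N$ and the leader are
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=Ax_i+Bu_i+E_iv, & y_i&=Cx_i,\\
\dot v&=Sv, & y_0&=-Fv,
\end{aligned}
\end{equation}
with $x_i\in\R^n$, $u_i\in\R^m$, $y_i\in\R^p$, $v\in\R^q$, and errors $e_i=y_i-y_0$. The digraph $\mathcal G$ has nodes $0,\dots,N$ and weights $a_{ij}\ge0$, positive exactly when there is an edge from $j$ to $i$.

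\begin{problem}\label{p1}
Find a control law such that the closed-loop system matrix is Hurwitz and $e_i(t)\to0$ for all $i$ and all initial conditions.
\end{problem}

The following assumptions hold throughout for the true system, whose triple is denoted by $(A_\star,B_\star,C_\star)$.

\begin{assmp}\label{a1}
$(A,B)$ is stabilizable.
\end{assmp}
\begin{assmp}\label{a2}
$\sigma(S)\subset\CP$.
\end{assmp}
\begin{assmp}\label{a3}
$\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]$ has rank $n+p$ at each $\lambda\in\sigma(S)$.
\end{assmp}
\begin{assmp}\label{a4}
Every node of $\mathcal G$ is reachable from node $0$.
\end{assmp}

The designer knows $\mathcal G$ and the minimal polynomial $\chi$ of $S$, of degree $d$. Let $(S_0,b_0)$ be a controllable single-input pair with $\det(sI-S_0)=\chi(s)$. The internal model is $G_1=I_p\otimes S_0$, $G_2=I_p\otimes b_0$, so $n_z=pd$. The augmented pair of a triple $(A,B,C)$ is
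\[
\hat A=\begin{bmatrix}A&0\\G_2C&G_1\end{bmatrix},\qquad \hat B=\begin{bmatrix}B\\0\end{bmatrix}.
\]
For $\lambda\in\sigma(S)$, the map $\psi\mapsto\eta=G_2^T\psi$ is a bijection from the left kernel of $\lambda I-G_1$ onto $\C^p$. Hence the left null vectors $(\xi,\psi)$ of $[\lambda I-\hat A,\hat B]$ correspond bijectively to the solutions $(\xi,\eta)$ of
\begin{equation}\label{pbh}
\begin{gathered}
\xi^T(\lambda I-A)=\eta^TC,\qquad \xi^TB=0,\\
\text{with }\eta=0\text{ if }\lambda\notin\sigma(S).
\end{gathered}
\end{equation}
By the Hautus test, $(\hat A,\hat B)$ is therefore stabilizable if and only if $(A,B,C)$ satisfies Assumptions \ref{a1} and \ref{a3}.

Put $\alpha_{ij}=a_{ij}/\sum_{l=0}^Na_{il}$ and
\[
\tilde x_i=x_i-\sum_{j=1}^N\alpha_{ij}x_j,\qquad \hat e_{vi}=y_i-\sum_{j=0}^N\alpha_{ij}y_j .
\]
The eigenvalues of $I_N-[\alpha_{ij}]_{i,j\ge1}$ have positive real parts \cite{cai2022}. Fix $\omega>0$ not exceeding twice the smallest of these real parts. If $(\hat A,\hat B)$ is stabilizable, let $P^*>0$ solve
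\[
\hat A^TP^*+P^*\hat A-P^*\hat B\hat B^TP^*+I=0,
\]
and call $[K_x,K_z]=-\omega^{-1}\hat B^TP^*$ the \emph{Riccati gain} of the triple. We use the following model-based results, from \cite[Theorem 2]{lin2025} and \cite[Lemma 1.27]{huang2004}.

\begin{lem}\label{lem:known}
(i) Under Assumptions \ref{a1}--\ref{a4}, the Riccati gain and the law
\begin{equation}\label{law0}
u_i=K_x\tilde x_i+K_zz_i,\qquad \dot z_i=G_1z_i+G_2\hat e_{vi}
\end{equation}
make the closed-loop system matrix Hurwitz.

(ii) Suppose a linear law contains the $z_i$-equations of \eqref{law0}, or the same equations with every $\hat e_{vi}$ replaced by $e_i$. If the closed-loop system matrix is Hurwitz, then $e_i\to0$ for all $E_1,\dots,E_N$ and $F$.
\end{lem}

We next describe the data. On each of finitely many intervals $[t,t']$, possibly none, follower $i$ records
\[
\int_t^{t'}\!x_i\,d\tau,\quad\int_t^{t'}\!u_i\,d\tau,\quad\int_t^{t'}\!y_i\,d\tau,\quad x_i(t')-x_i(t).
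\]
These vectors form the columns of $X_i,U_i,Y_i,X_i^+$, as in \cite{zhu2026}. We remove $v$ by means of its known modes, an idea used in \cite{hu2024,bosso2025}. The entries of $\bar v(t)=e^{S_0t}b_0$ are a basis of the functions annihilated by $\chi(d/dt)$, so $v=\Theta\bar v$ for a constant $\Theta$. If $V_i$ collects the integrals of $\bar v$, then
\begin{equation}\label{raw}
X_i^+=AX_i+BU_i+E_i\Theta V_i,\qquad Y_i=CX_i .
\end{equation}
Let the columns of $\Pi_i$ be a basis of $\ker V_i$. Put $X=[X_1\Pi_1,\dots,X_N\Pi_N]$, and define $U,Y,X^+$ likewise. Then
\begin{equation}\label{data}
X^+=AX+BU,\qquad Y=CX .
\end{equation}
This step loses nothing. Indeed, some $v(0)$ gives $\rank\Theta=d$, and for it every solution of \eqref{data} satisfies \eqref{raw} with suitable $E_i$. We write
\[
\mathcal V=\im\col(X,U),\quad r=\dim\mathcal V,\quad k=n+m-r,
\]
and call $r$ the \emph{rank of the data}.

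A triple is \emph{consistent} if it satisfies \eqref{data}, that is, if $[A,B]$ and $[C,0]$ agree with their true values on $\mathcal V$. It is \emph{admissible} if it also satisfies Assumptions \ref{a1} and \ref{a3}.

\begin{defin}\label{def:inf}
In a \emph{control law over $\mathcal G$}, follower $i$ has a finite-dimensional state $\zeta_i$. Both $\dot\zeta_i$ and $u_i$ are constant real linear functions of $v$, $y_0$ and the $(x_j,y_j,\zeta_j)$, where $j$ ranges over $i$ and the followers from which $i$ is reachable. The data are \emph{informative} if one control law over $\mathcal G$ solves Problem \ref{p1} for all admissible triples and all $E_1,\dots,E_N,F$.
\end{defin}

This class is wide on purpose, so that the necessity results also cover distributed observers and relayed signals. The requirement on $E_i$ and $F$ is the one that \eqref{law0} meets.

Finally, write a positive integer as $\nu=2^{4a+b}\nu'$ with $\nu'$ odd and $0\le b\le3$. Its \emph{Radon--Hurwitz number} is $\rho(\nu)=8a+2^b$. Part (i) below is due to Hurwitz and Radon, and part (ii) is a consequence of Adams' theorem on vector fields on spheres; see \cite{adams1962,alp1965}.

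\begin{lem}\label{lem:RH}
(i) If $k<\rho(\nu)$, there are real skew-symmetric $\nu\times\nu$ matrices $J_1,\dots,J_k$ with $(\sum_l\beta_lJ_l)^2=-|\beta|^2I$ for all $\beta\in\R^k$.

(ii) If every nontrivial real linear combination of $l$ real $\nu\times\nu$ matrices is nonsingular, then $l\le\rho(\nu)$.
\end{lem}

By a \emph{component} we mean a strongly connected component of the subgraph of followers. Let $g$ be the greatest common divisor of the sizes of the components. Since $\rho(\nu)$ increases with the power of two in $\nu$, $\rho(g)$ is the least value of $\rho$ on these sizes.

\section{Cooperative Output Regulation under Weaker Rank Conditions}\label{sec3}
In this section, we give three sufficient conditions for informativity.

\subsection{Design on the Controllable Subspace}
The first condition is
\begin{equation}\tag{A}\label{cA}
r=m+\nrank(sX-X^+).
\end{equation}
It allows $\rank X<n$, and is a counterpart of the condition found in \cite{shakouri2025} for stabilizing one discrete-time plant.

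\begin{lem}\label{lem:A}
Under \eqref{cA}, all consistent triples have the same controllable subspace $\mathcal R$. If the columns of $\Upsilon$ are an orthonormal basis of $\mathcal R$, they also share the triple $(\Upsilon^TA\Upsilon,\Upsilon^TB,C\Upsilon)$. With its Riccati gain, the law
\begin{equation}\label{lawA}
u_i=K_x\Upsilon^T\tilde x_i+K_zz_i,\qquad\dot z_i=G_1z_i+G_2\hat e_{vi}
\end{equation}
solves Problem \ref{p1} for all admissible triples and all $E_i,F$.
\end{lem}

\begin{proof}
We have $sX-X^+=[sI-A_\star,-B_\star]\col(X,U)$. Over $\R(s)$, the kernel of $[sI-A_\star,-B_\star]$ has as a basis the $m$ columns of $\col((sI-A_\star)^{-1}B_\star,I)$. Thus, for any data,
\begin{equation}\label{ineq}
r-\nrank(sX-X^+)\le m,
\end{equation}
with equality exactly when these columns lie in the $\R(s)$-span of $\mathcal V$. Expanding them at $s=\infty$ shows that \eqref{cA} is equivalent to $\mathcal R\times\R^m\subset\mathcal V$, where $\mathcal R$ is the true controllable subspace. So every consistent triple has $B=B_\star$, and its $A$ and $C$ agree with $A_\star$ and $C_\star$ on $\mathcal R$. This proves the first two claims.

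For an admissible triple, the map induced by $A$ on $\R^n/\mathcal R$ is Hurwitz. Hence the reduced triple, which is controllable, inherits Assumption \ref{a3}. With $v=0$, the subspace on which all $x_i\in\mathcal R$ is invariant under \eqref{lawA}. The closed loop is Hurwitz on it by Lemma \ref{lem:known}(i), and the quotient consists of $N$ copies of the induced map. Lemma \ref{lem:known}(ii) completes the proof.
\end{proof}

\subsection{Design with the Explored Inputs}
The second condition consists of Hautus-type tests, in the spirit of \cite{waarde2020}:
\begin{equation}\tag{B}\label{cB}
\begin{aligned}
&\rank X=n,\\
&\rank(\lambda X-X^+)=n&&\forall\lambda\in\CP,\\
&\rank\col(\lambda X-X^+,Y)=n+p&&\forall\lambda\in\sigma(S).
\end{aligned}
\end{equation}

Whenever $\rank X=n$, we use the following normal form. Fix any $\Gamma_0,\Gamma_1$ such that $X\Gamma_0=I$, $X\Gamma_1=0$, and the $r-n$ columns of $U\Gamma_1$ are a basis of $U\ker X$. Put
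\[
L_0=U\Gamma_0,\quad L_1=U\Gamma_1,\quad A_0=X^+\Gamma_0,\quad B_0=X^+\Gamma_1,
\]
and choose $L_2\in\R^{m\times k}$ with $[L_1,L_2]$ nonsingular. The columns of $\left[\begin{smallmatrix}I&0\\L_0&L_1\end{smallmatrix}\right]$ are a basis of $\mathcal V$. So consistency means $A+BL_0=A_0$, $BL_1=B_0$ and $C=Y\Gamma_0$. With
\begin{equation}\label{input}
u_i=L_0x_i+L_1u_i^1+L_2u_i^2,
\end{equation}
the followers become
\begin{equation}\label{nf}
\dot x_i=A_0x_i+B_0u_i^1+\Delta u_i^2+E_iv .
\end{equation}
Here $A_0,B_0,C$ are known, and $\Delta=BL_2$ ranges over all of $\R^{n\times k}$. We identify a consistent triple with its $\Delta$, and denote the true one by $\Delta_\star$.

\begin{lem}\label{lem:B}
Under \eqref{cB}, the Riccati gain of $(A_0,B_0,C)$ exists, and
\begin{equation}\label{lawB}
\begin{aligned}
u_i&=L_0x_i+L_1(K_x\tilde x_i+K_zz_i),\\
\dot z_i&=G_1z_i+G_2\hat e_{vi}
\end{aligned}
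\end{equation}
solves Problem \ref{p1} for all consistent triples and all $E_i,F$.
\end{lem}

\begin{proof}
The matrices $\col(\lambda X-X^+,Y)$ and $\left[\begin{smallmatrix}\lambda I-A_0&-B_0\\C&0\end{smallmatrix}\right]$ have the same image. Thus the last two tests in \eqref{cB} say exactly that $(A_0,B_0,C)$ satisfies Assumptions \ref{a1} and \ref{a3}. Since \eqref{lawB} sets $u_i^2=0$, Lemma \ref{lem:known} applies to \eqref{nf} for every $\Delta$.
\end{proof}

\begin{rem}
Suppose the rank condition \eqref{old} of \cite{lin2025} holds with an exact estimate of $v$. Then the entries of $x_i,u_i,v$ are linearly independent functions, because a relation among them, multiplied by an entry of $x_i$, would be a relation among the products used there. Hence $q=d$, and $n+m+d$ suitable intervals of the same trajectory give $r=n+m$. Then \eqref{cB} holds, and with $L_0=0$, $L_1=I$ the law \eqref{lawB} is exactly the one that \cite{lin2025} approximates.
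\end{rem}

\subsection{Design with the Unexplored Inputs}
Let $\rank X=n$, and let $(\hat A_0,\hat B_0)$ be the augmented pair of $(A_0,B_0,C)$. Let $\mathcal S$ be the sum of its controllable subspace and the stable subspace of $\hat A_0$. The restriction of the pair to $\mathcal S$ is stabilizable. Take $W=[W_x,W_z]$ of full row rank with $\ker W=\mathcal S$, where $W_x$ has $n$ columns. Then
\begin{equation}\label{W}
W\hat A_0=\Lambda W,\qquad W\hat B_0=0,\qquad\sigma(\Lambda)\subset\CP
\end{equation}
for a unique $\Lambda$. Thus $\Lambda$ carries the modes that the explored inputs cannot stabilize, and \eqref{cB} holds exactly when $W$ is void.

For $\lambda\in\CP$, the left null vectors of $[\lambda I-\hat A_0,\hat B_0]$ are the vectors $W^Tc$ with $c^T\Lambda=\lambda c^T$. By the Hautus test,
\begin{equation}\label{adm}
\Delta\text{ is admissible}\iff(\Lambda,W_x\Delta)\text{ is controllable}.
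\end{equation}
The third condition is
\begin{equation}\tag{C}\label{cC}
\begin{gathered}
\rank X=n,\qquad\rank W_x=1,\qquad k<\rho(g),\\
\text{all eigenvalues of $\Lambda$ are simple and imaginary}.
\end{gathered}
\end{equation}
Since $\Delta_\star$ is admissible, \eqref{cC} forces $k\ge1$, so it can hold only if $g$ is even.

Under \eqref{cC}, change the basis of the rows of $W$ so that $\Lambda$ is skew-symmetric, and write $W_x=b\xi^T$ with $|b|=1$. Choose $K_1$ such that $\hat A_0+\hat B_0K_1$ is Hurwitz on $\mathcal S$. For each component $\mathcal C$, take $J_1,\dots,J_k$ from Lemma \ref{lem:RH}(i), with rows and columns indexed by $\mathcal C$. For $i\in\mathcal C$, use \eqref{input} with
\begin{equation}\label{lawC}
\begin{aligned}
\dot z_i&=G_1z_i+G_2e_i,\qquad w_i=W\col(x_i,z_i),\\
\dot\vartheta_i&=-\vartheta_i-b^T(I+\Lambda)w_i,\qquad o_i=\vartheta_i+2b^Tw_i,\\
u_i^1&=K_1\col(x_i,z_i),\qquad (u_i^2)_l=\sum_{j\in\mathcal C}(J_l)_{ij}\,o_j .
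\end{aligned}
\end{equation}
This is a control law over $\mathcal G$. Unlike \eqref{lawA} and \eqref{lawB}, it may require $y_0$ and $o_j$ to be relayed along paths.

\begin{lem}\label{lem:C}
Under \eqref{cC}, the law \eqref{lawC} solves Problem \ref{p1} for all admissible triples and all $E_i,F$.
\end{lem}

\begin{proof}
Let $\Delta$ be admissible. Then $\beta=\Delta^T\xi\neq0$ and $(\Lambda,b)$ is controllable by \eqref{adm}. Set $v=0$, so that the components decouple, and consider one of them. With $\tau_i=\beta^Tu_i^2$ and $\bar\vartheta_i=\vartheta_i+b^Tw_i$,
\begin{gather*}
\dot w_i=\Lambda w_i+b\tau_i,\qquad\dot{\bar\vartheta}_i=-\bar\vartheta_i+\tau_i,\\
o_i=b^Tw_i+\bar\vartheta_i,\qquad\tau=\Big(\sum_l\beta_lJ_l\Big)o .
\end{gather*}
The last matrix is skew-symmetric and nonsingular. Hence
\[
\frac{d}{dt}\,\frac12\sum_i(|w_i|^2+\bar\vartheta_i^2)=o^T\tau-|\bar\vartheta|^2=-|\bar\vartheta|^2 .
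\]
If $\bar\vartheta\equiv0$, then $\tau\equiv0$, $o\equiv0$, $b^Tw_i\equiv0$ and $\dot w_i=\Lambda w_i$. The pair $(b^T,\Lambda)$ is observable because $\Lambda^T=-\Lambda$, so $w_i\equiv0$. By LaSalle's principle, the $(w,\bar\vartheta)$-system is Hurwitz.

On the invariant subspace $w=0$, $\bar\vartheta=0$ we have $u_i^2=0$ and $\col(x_i,z_i)\in\mathcal S$. The closed loop is Hurwitz there by the choice of $K_1$. So the whole closed loop is Hurwitz, and Lemma \ref{lem:known}(ii) applies.
\end{proof}

\begin{rem}\label{rem:ex}
Let $n=m=p=1$ and $S=0$, and let two followers hear each other and the leader. Suppose an experiment with zero input reveals $A=-1$ and $C=1$. All that is known of $B$ is $B\ne0$, from Assumption \ref{a3}. Condition \eqref{cC} holds with $w_i=x_i+z_i$, where $\dot z_i=e_i$, and \eqref{lawC} gives $u_1=o_2$, $u_2=-o_1$. The closed-loop characteristic polynomial is
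\[
(s+1)^2\big(s^2(s+1)^2+B^2(2s+1)^2\big),
\]
which is Hurwitz for every real $B\neq0$. By Theorem \ref{thm:main} below, the same data are not informative for one follower or for three.
\end{rem}

\section{Necessity of the Solvability Conditions}\label{sec4}
Until Theorem \ref{thm:main}, we assume that the data are informative while \eqref{cA} and \eqref{cB} both fail, and we fix a control law as in Definition \ref{def:inf}.

\subsection{Reduction to One Component}
\begin{lem}\label{lem:dense}
We have $\rank X=n$, and no consistent triple has a closed-loop eigenvalue with positive real part.
\end{lem}

\begin{proof}
Fix $C=C_\star$. We first show that the admissible pairs $(A,B)$ are dense among the consistent ones. Put $\varrho=\nrank(sX-X^+)$. Since \eqref{cA} fails, \eqref{ineq} gives $k\ge n-\varrho+1$.

The complex consistent pairs form an affine space of dimension $nk$. For all but finitely many $\lambda$, the matrix $[\lambda I-A,-B]$ maps the complexification of $\mathcal V$ onto a subspace of dimension $\varrho$ that does not depend on the pair. On a complement of $\mathcal V$ it is arbitrary. So it loses row rank exactly when a free $(n-\varrho)\times k$ matrix does. This happens on a set that is empty or has codimension $k-(n-\varrho)+1\ge2$. The union of these sets over the single parameter $\lambda$ lies in a proper algebraic subset.

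There remain finitely many rank conditions: the Hautus test at the exceptional $\lambda\in\CP$, and Assumption \ref{a3}. They hold for the true pair, hence outside a proper algebraic subset. Density follows.

By continuity, no consistent pair has a closed-loop eigenvalue with positive real part. If $a^TX=0$ with $a\neq0$, then $(A_\star+taa^T,B_\star)$ is consistent for all $t$. Its closed-loop trace is $Nt|a|^2$ plus a constant, which is positive for large $t$, a contradiction. Thus $\rank X=n$, and $C_\star$ is the only consistent $C$.
\end{proof}

We may now use \eqref{nf} and \eqref{W}, and $W$ is not void. For $\lambda\in\CP$, let
\[
\mathcal D(\lambda)=\{W_x^Tc:\ c^T\Lambda=\lambda c^T\}\subset\C^n .
\]
This is the set of $\xi$ that solve \eqref{pbh} for $(A_0,B_0,C)$ with some $\eta$. Applying \eqref{adm} to $\Delta_\star$ shows that $c\mapsto W_x^Tc$ is injective on each left eigenspace. Thus $\Delta$ is admissible if and only if $\Delta^T$ is injective on every $\mathcal D(\lambda)$. In particular, $\dim\mathcal D(\lambda)\le k$.

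Choose a component $\mathcal C$ whose size $\nu$ satisfies $\rho(\nu)=\rho(g)$. From now on, $I\otimes\cdot$ means $I_\nu\otimes\cdot$. The closed-loop matrix is block triangular with respect to the components. Let $A_{\mathcal C}(\Delta)$ be the diagonal block of $\mathcal C$.

In this block, take $\Delta=\Delta_\star$ and add an external input to each $\dot x_i$. Let $H_x,H_1,H_2$ be the transfer matrices from these inputs to the stacked $x_i$, $u_i^1$, $u_i^2$. They have no poles in $\CP$. Define
\begin{align*}
R(s,\Delta)&=I-(I\otimes(\Delta-\Delta_\star))H_2(s),\\
f(s,\Delta)&=\det R(s,\Delta)=\frac{\det(sI-A_{\mathcal C}(\Delta))}{\det(sI-A_{\mathcal C}(\Delta_\star))}.
\end{align*}
By Lemma \ref{lem:dense} and informativity,
\begin{align}
f(s,\Delta)&\ne0&&\text{if $\re s>0$ and $\Delta$ is real},\label{F1}\\
f(s,\Delta)&\ne0&&\text{if $\re s\ge0$ and $\Delta$ is admissible}.\label{F2}
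\end{align}

\begin{lem}\label{lem:key}
There is a rational matrix $\Psi$ without poles in $\CP$ such that
\begin{equation}\label{key}
(I\otimes W_x)R(s,0)=(I\otimes(sI-\Lambda))\Psi(s).
\end{equation}
Consequently, for $\xi\in\mathcal D(\lambda)$,
\begin{equation}\label{rows}
(I\otimes\xi^T)R(\lambda,\Delta)=-(I\otimes\xi^T\Delta)H_2(\lambda),
\end{equation}
and all eigenvalues of $\Lambda$ are imaginary.
\end{lem}

\begin{proof}
Take the true triple, $F=0$, $E_j=0$ for $j\notin\mathcal C$, and zero initial states for the followers and their controllers. Subtract the solution obtained when all $E_i=0$. In the difference, all signals upstream of $\mathcal C$ vanish, $v$ enters only through the terms $E_iv$, and the outputs still tend to zero. So $(I\otimes C)H_x(s)E(sI-S)^{-1}$ has no pole in $\CP$ for any $E\in\R^{\nu n\times q}$.

Let $E$ run over the matrices with one nonzero entry. Since $\chi$ is the least common denominator of $(sI-S)^{-1}$, the matrix $(I\otimes C)H_x/\chi$ has no pole in $\CP$. Neither has
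\[
H_z=(I\otimes(sI-G_1)^{-1}G_2C)H_x .
\]
Put $\Psi=(I\otimes W_x)H_x+(I\otimes W_z)H_z$. From \eqref{nf} and the definition of $H_z$,
\begin{align*}
sH_x&=(I\otimes A_0)H_x+(I\otimes B_0)H_1+R(s,0),\\
sH_z&=(I\otimes G_2C)H_x+(I\otimes G_1)H_z .
\end{align*}
These identities and \eqref{W} give \eqref{key}. Since $R(s,\Delta)=R(s,0)-(I\otimes\Delta)H_2(s)$, \eqref{rows} follows. In particular $f(\lambda,0)=0$ for $\lambda\in\sigma(\Lambda)$, so $\re\lambda=0$ by \eqref{F1}.
\end{proof}

\subsection{Structure of the Unstabilized Modes}
The next lemma is a standard localization property of hyperbolic functions \cite[Section 8.7]{hormander}. We include a proof for completeness.

\begin{lem}\label{lem:hyp}
Let $\varphi(s,\theta)$ be analytic near the origin of $\C\times\C^l$, and nonzero whenever $\re s>0$ and $\theta$ is real. Let $\varphi_\mu$ be its nonzero homogeneous part of lowest degree $\mu$. Then $\varphi_\mu(1,0)\ne0$, and for every real $\theta$ all roots of $\varphi_\mu(\cdot,\theta)$ are imaginary.
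\end{lem}

\begin{proof}
Let $\mu'\ge\mu$ be the order of $\varphi(s,0)$ at $s=0$, and suppose $\mu'>\mu$. Choose a real $\theta$ with $\varphi_\mu(\cdot,\theta)\not\equiv0$, and write $\varphi(s,t\theta)=\sum c_{ab}s^at^b$. Then
\[
\kappa=\min\{b/(\mu'-a):\ a<\mu',\ c_{ab}\neq0\}\in(0,1).
\]
As $\varepsilon\downarrow0$, the function $\varepsilon^{-\kappa\mu'}\varphi(\varepsilon^\kappa s,\varepsilon t\theta)$ tends locally uniformly to
\[
\bar\varphi(s,t)=\sum_{\kappa a+b=\kappa\mu'}c_{ab}s^at^b .
\]
By Hurwitz's theorem, the polynomials $\bar\varphi(\cdot,\pm1)$ have no root with positive real part. The polynomial $\bar\varphi(\cdot,1)$ has at least two terms, hence a root $s_0\ne0$. Since
\[
\bar\varphi(e^{\mathrm i\pi\kappa}s,-t)=e^{\mathrm i\pi\kappa\mu'}\bar\varphi(s,t),
\]
each $e^{\mathrm i\pi\kappa j}s_0$, $j=0,1,\dots$, is a root of $\bar\varphi(\cdot,(-1)^j)$. As $0<\pi\kappa<\pi$, one of them has positive real part, a contradiction. Hence $\varphi_\mu(1,0)\ne0$.

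Next, $\varepsilon^{-\mu}\varphi(\varepsilon s,\varepsilon\theta)\to\varphi_\mu(s,\theta)$. So $\varphi_\mu(\cdot,\theta)$ has no root with positive real part for any real $\theta$. Replacing $(s,\theta)$ by $(-s,-\theta)$ excludes negative real parts.
\end{proof}

We first exclude two real directions at the same mode. The obstruction is topological and holds for every $\nu$.

\begin{lem}\label{lem:plane}
No $\mathcal D(\lambda)$ contains two linearly independent real vectors.
\end{lem}

\begin{proof}
\emph{Step 1.} Suppose $\Xi\in\R^{n\times2}$ has orthonormal columns in $\mathcal D(\lambda)$. Put
\[
M(s)=-(I\otimes\Xi^T\Delta_\star)H_2(s)(I\otimes\Xi).
\]
Equation \eqref{rows} at $\Delta_\star$ gives $M(\lambda)=I_{2\nu}$. For $G\in\R^{2\times2}$, let $\Delta_G=\Delta_\star+\Xi(G-I)\Xi^T\Delta_\star$. Near $s=\lambda$,
\begin{align*}
f(s,\Delta_G)&=\det\big(I+(I\otimes(G-I))M(s)\big)\\
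&=\det\big(M(s)^{-1}-I+I\otimes G\big)\det M(s).
\end{align*}
Let $\Omega=-\frac{dM}{ds}(\lambda)$. The lowest homogeneous part of $f(\lambda+s,\Delta_G)$ in $(s,G)$ is $\det(s\Omega+I\otimes G)$. By \eqref{F1} and Lemma \ref{lem:hyp},
\begin{equation}\label{omega}
\det(s\Omega+I\otimes G)\ne0\quad\text{if }\re s\neq0,\ G\in\R^{2\times2}.
\end{equation}

\emph{Step 2.} We claim that
\[
\Phi=(I\otimes P)\Omega+I\otimes Q
\]
is nonsingular for all $P,Q\in\R^{2\times2}$ with $\rank[P,Q]=2$. The claim is unaffected by invertible row operations on $[P,Q]$.

If $P$ is nonsingular, take $P=I$ and use \eqref{omega}.

If $Q$ is nonsingular, take $Q=I$. For nonsingular $P$, \eqref{omega} with $G=P^{-1}$ shows that all eigenvalues of $(I\otimes P)\Omega$ are imaginary. By continuity this holds for all $P$, so $\Phi$ is nonsingular.

If both are singular, their left null vectors are independent. We may therefore take $P=\col(a^T,0)$ and $Q=\col(0,b^T)$ with $a,b\ne0$. Choose $\bar a,\bar b$ such that $\bar P=\col(a^T,\bar a^T)$ and $Q_t=\col(t\bar b^T,b^T)$, $t\neq0$, are nonsingular. Put
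\[
\varphi(s,t)=\det\big(s(I\otimes\bar P)\Omega+I\otimes Q_t\big).
\]
By \eqref{omega}, Lemma \ref{lem:hyp} applies to $\varphi$. The $\nu$ odd-numbered rows vanish at the origin, and $\varphi(0,t)=(t\det Q_1)^\nu$. So $\mu=\nu$, and the coefficient of $s^\nu$ is nonzero. This coefficient is $\det\Phi$, which proves the claim.

\emph{Step 3.} Consider the linear map $\C^\nu\otimes\R^4\to\C^{2\nu}$ given by
\[
c\otimes\col(a,b)\mapsto\Omega^T(c\otimes a)+c\otimes b,\qquad a,b\in\R^2 .
\]
If the rows of $[P,Q]$ span a plane $\mathcal P\subset\R^4$, this map sends a basis of $\C^\nu\otimes\mathcal P$ to the rows of $\Phi$. By Step 2, it is an isomorphism on $\C^\nu\otimes\mathcal P$ for every plane $\mathcal P$.

To each point $[z]$ of the quadric surface $\mathcal Q=\{z^Tz=0\}\subset\C P^3$, attach the plane spanned by the real and imaginary parts of $z$. Its complexification is $\C z\oplus\C\bar z$. Hence the bundle $(\mathcal L\oplus\bar{\mathcal L})^{\oplus\nu}$ is trivial, where $\mathcal L$ is the tautological line bundle on $\mathcal Q$.

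By the Whitney product formula and $c_1(\bar{\mathcal L})=-c_1(\mathcal L)$ \cite[Section 14]{milnor}, the second Chern class of this bundle is $-\nu c_1(\mathcal L)^2$. Its value on $\mathcal Q$ is $-\nu\deg\mathcal Q=-2\nu\ne0$. This contradicts triviality.
\end{proof}

\begin{lem}\label{lem:simple}
Every $\lambda\in\sigma(\Lambda)$ is a simple eigenvalue, and $\mathcal D(\lambda)$ is spanned by a real vector $\xi_\lambda$. Moreover, for $a\in\R^n$ and $0\ne\beta\in\R^k$,
\begin{equation}\label{rk1}
f(\lambda,a\beta^T)=\gamma_\lambda(\beta)(\xi_\lambda^Ta)^\nu,\qquad\gamma_\lambda(\beta)\ne0 .
\end{equation}
\end{lem}

\begin{proof}
Let $0\ne\xi\in\mathcal D(\lambda)$, $\xi^T\Delta_0=0$ and $\beta\in\R^k$. The polynomial $a\mapsto f(\lambda,\Delta_0+a\beta^T)$ has degree at most $\nu$, because $I\otimes a\beta^T$ has rank at most $\nu$. By \eqref{rows}, after a constant row transformation, $\nu$ rows of $R$ carry the factor $\xi^Ta$. Hence
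\begin{equation}\label{power}
f(\lambda,\Delta_0+a\beta^T)=\gamma\,(\xi^Ta)^\nu
\end{equation}
with $\gamma$ independent of $a$.

Suppose the real and imaginary parts of $\xi$ span a plane. By Lemma \ref{lem:plane}, this plane has an orthonormal basis $a_1,a_2$ such that $a_1$ lies in none of the finitely many nonzero spaces $\mathcal D(\lambda')$. Since $\dim\mathcal D(\lambda')\le k$, for each $\lambda'$ some complex $\Delta^T$ annihilates $a_1$ and is injective on $\mathcal D(\lambda')$. Injectivity fails on an algebraic set, so almost every real $\Delta$ with $a_1^T\Delta=0$ is admissible. Take such a matrix $\Delta_1$, and put
\[
\beta=\Delta_1^Ta_2,\qquad\Delta_0=\Delta_1-a_2\beta^T .
\]
Then $\xi^T\Delta_0=0$. Also $\gamma\ne0$ in \eqref{power}, by \eqref{F2} at $a=a_2$.

Let $\varphi(s,a)=f(\lambda+s,\Delta_0+a\beta^T)$. The same $\nu$ rows vanish at the origin, so its lowest degree is $\mu=\nu$, and $\varphi_\nu(0,a)=\gamma(\xi^Ta)^\nu$. By Lemma \ref{lem:hyp}, $\varphi_\nu(\cdot,a)$ has $\nu$ imaginary roots. Thus
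\[
\gamma(\xi^Ta)^\nu\in\mathrm i^\nu\varphi_\nu(1,0)\,\R\qquad\text{for all }a\in\R^n .
\]
This is impossible, since $\xi^Ta$ takes every complex value.

So every vector of $\mathcal D(\lambda)$ is a multiple of a real vector, and Lemma \ref{lem:plane} gives $\mathcal D(\lambda)=\C\xi_\lambda$. It follows that $a\beta^T$ is admissible if $\beta\ne0$ and all $\xi_{\lambda'}^Ta\ne0$. Then \eqref{power} with $\Delta_0=0$ and \eqref{F2} give \eqref{rk1}.

It remains to exclude a Jordan chain $c_0^T\Lambda=\lambda c_0^T$, $c_1^T\Lambda=\lambda c_1^T+c_0^T$ with $c_0\ne0$. With $c(s)=c_0+(s-\lambda)c_1$, \eqref{key} would give
\[
(I\otimes c(s)^TW_x)R(s,0)=(s-\lambda)^2(I\otimes c_1^T)\Psi(s).
\]
As $c_0^TW_x\ne0$, $f(s,0)$ would vanish to order at least $2\nu$ at $\lambda$. On the other hand, for admissible $a\beta^T$, the function $f(\lambda+s,ta\beta^T)$ contains the term $t^\nu$ by \eqref{rk1}. By Lemma \ref{lem:hyp}, that order is then at most $\nu$, a contradiction.
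\end{proof}

\subsection{The Radon--Hurwitz Bound}
\begin{lem}\label{lem:rho}
We have $k<\rho(g)$ and $\rank W_x<\rho(g)$.
\end{lem}

\begin{proof}
For $a\in\R^n$ and $\beta\in\R^k$, define the real $\nu\times\nu$ matrix
\[
Z(a,\beta)=(I\otimes\beta^T)H_2(1)R(1,0)^{-1}(I\otimes a).
\]
It is bilinear in $(a,\beta)$, and
\[
f(1,ta\beta^T)=f(1,0)\det(I-tZ(a,\beta)).
\]
By \eqref{F1}, it has no nonzero real eigenvalue.

Suppose $\beta\ne0$ and $\xi_\lambda^Ta\ne0$ for some $\lambda\in\sigma(\Lambda)$. Let $f_\nu(s)$ be the coefficient of $t^\nu$ in $f(s,ta\beta^T)$. This rational function is not identically zero, by \eqref{rk1}. On $\re s>0$ it is the locally uniform limit of the zero-free functions $t^{-\nu}f(s,ta\beta^T)$ as $t\to\infty$. Hurwitz's theorem gives $f_\nu(1)\ne0$. Hence $Z(a,\beta)$ is nonsingular, and so has no real eigenvalue at all.

Fix such an $a$. Then $t_0I+Z(a,\beta)$ is nonsingular for all real $(t_0,\beta)\ne0$, and Lemma \ref{lem:RH}(ii) gives $k+1\le\rho(\nu)$. Next fix $\beta\neq0$, and let $a$ range over the real span of the $\xi_\lambda$. This span has dimension $\rank W_x$, because $\Lambda$ is diagonalizable. Each nonzero $a$ in it has some $\xi_\lambda^Ta\ne0$. The same argument gives $\rank W_x+1\le\rho(\nu)$.
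\end{proof}

\begin{defin}\label{def:deg}
The data are \emph{degenerate} if all of the following hold: $g$ is divisible by four, $S$ is nonsingular, and $\rank X^+<\rank X=n$.
\end{defin}

We can now state the main result.

\begin{thm}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4}, each of \eqref{cA}, \eqref{cB} and \eqref{cC} implies that the data are informative, with the control laws \eqref{lawA}, \eqref{lawB} and \eqref{lawC}, respectively. Conversely, informative data that are not degenerate satisfy \eqref{cA}, \eqref{cB} or \eqref{cC}. In particular, if some component has odd size, the data are informative if and only if \eqref{cA} or \eqref{cB} holds.
\end{thm}

\begin{proof}
Sufficiency follows from Lemmas \ref{lem:A}--\ref{lem:C}. Let the data be informative, and let all three conditions fail. We show that the data are degenerate.

Lemmas \ref{lem:dense}, \ref{lem:key}, \ref{lem:simple} and \ref{lem:rho} give every part of \eqref{cC} except $\rank W_x=1$. Since $W_x\ne0$, we have $2\le\rank W_x<\rho(g)$. Hence $g$ is divisible by four.

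The matrix $\Lambda$ has at least two distinct eigenvalues, so it has an imaginary eigenvalue $\lambda_1\neq0$. Put $\xi=\xi_{\lambda_1}$. The imaginary and real parts of $\xi^T(\lambda_1I-A_0)=\eta^TC$ show that $\xi^T$ and $\xi^TA_0$ lie in the row space of $C$. By \eqref{pbh}, $\xi$ then belongs to, and so spans, $\mathcal D(\lambda)$ for every $\lambda\in\sigma(S)$.

As $\rank W_x\ge2$, some $\xi_\lambda$ is independent of $\xi$, and this $\lambda$ is not in $\sigma(S)$. By \eqref{pbh}, $\xi_\lambda$ is a real left eigenvector of $A_0$ with $\xi_\lambda^TB_0=0$. So $\lambda$ is both real and imaginary, that is, $\lambda=0$. Thus $S$ is nonsingular, and $\xi_0^T[A_0,B_0]=0$. Since $\im X^+=\im[A_0,B_0]$, we get $\rank X^+<n$.

Finally, if $g$ is odd, then \eqref{cC} cannot hold and no data are degenerate.
\end{proof}

\begin{rem}
The odd case covers all acyclic graphs and all networks with odd $N$. There, the neighbor-based laws \eqref{lawA} and \eqref{lawB} succeed whenever any control law over $\mathcal G$ does. The proof leaves only one situation undecided: degenerate data that satisfy \eqref{cC} with $\rank W_x=2$ in place of $\rank W_x=1$.
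\end{rem}

\begin{rem}
If the law must work for all consistent triples, admissible or not, then \eqref{cB} alone is necessary and sufficient, with no exception. Indeed, the trace argument of Lemma \ref{lem:dense} gives $\rank X=n$, and \eqref{rows} shows that $\Delta=0$ is not stabilized unless $W$ is void. For stabilizing one discrete-time plant with $\rank X=n$, prior knowledge of stabilizability does not help \cite[Theorem 14]{shakouri2025}. Condition \eqref{cC} shows that, for a network, prior knowledge of Assumptions \ref{a1} and \ref{a3} can.
\end{rem}

\section{The Least Rank Requirement}\label{sec5}
We now determine how far \eqref{old} can be lowered. In an \emph{experiment with step $h$}, one follower records consecutive intervals of length $(n+1)h$, and its input is constant on each step of length $h$. The next theorem holds for degenerate data as well.

\begin{thm}\label{thm:rank}
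Let Assumptions \ref{a1}--\ref{a4} hold, and let $(A_\star,B_\star)$ be controllable. In (ii) and (iii), let $h>0$ lie outside a countable set determined by $A_\star$, and let the initial states be arbitrary.

(i) Informative data have $r\ge n+p-1$. They have $r\ge n+p$ unless all roots of $\chi$ are simple and imaginary and $m-p+2\le\rho(g)$.

(ii) An experiment with $n+p+d$ intervals satisfies \eqref{cB} for almost all input values. The first $n+p$ columns of the data already do so.

(iii) If $S=0$ and $m-p+2\le\rho(g)$, an experiment with $n+p$ intervals satisfies \eqref{cC} with $r=n+p-1$ for a nonempty open set of input values.

In particular, for $S=0$ the least rank of informative data is
\[
\begin{cases}n+p-1,&\text{if }m-p+2\le\rho(g),\\ n+p,&\text{otherwise}.\end{cases}
\]
\end{thm}

\begin{proof}
(i) Under \eqref{cA}, controllability gives $r=n+m$, and $m\ge p$ by Assumption \ref{a3}. Under \eqref{cB}, the last rank test gives $r\ge n+p$. Otherwise the lemmas of Section \ref{sec4} apply.

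For $\lambda\in\sigma(S)$, \eqref{pbh} for $(A_0,B_0,C)$ consists of $r$ equations in $n+p$ unknowns. Its solution space has dimension at most one by Lemma \ref{lem:simple}, so $r\ge n+p-1$. Suppose equality holds. Then every root of $\chi$ is an eigenvalue of $\Lambda$, hence imaginary. Also $k=m-p+1<\rho(g)$ by Lemma \ref{lem:rho}.

If $\lambda$ were a multiple root of $\chi$, the block $G_1$ would give $\hat A_0$ a set of $p$ independent eigenvectors at $\lambda$ of the form $(\hat A_0-\lambda I)a$. For each of them, $(\Lambda-\lambda I)^2Wa=0$. Since $\lambda$ is simple for $\Lambda$, this gives $W(\hat A_0-\lambda I)a=0$. So all $p$ eigenvectors lie in the complexification of $\mathcal S$. But the restriction of $(\hat A_0,\hat B_0)$ to $\mathcal S$ is stabilizable with $r-n=p-1$ inputs. This contradicts the Hautus test.

(ii) Let $A_e=\left[\begin{smallmatrix}A_\star&B_\star\\0&0\end{smallmatrix}\right]$. Exclude those $h$ for which two eigenvalues of $A_e$ differ by a nonzero integer multiple of $2\pi\mathrm i/h$. Then $e^{A_eh}$ generates the algebra $\R[A_e]$, whose dimension is at most $n+1$. Since $0\in\sigma(A_e)$, the element $\int_0^he^{A_e\tau}d\tau$ of this algebra is invertible. Hence the matrices $\int_{jh}^{(j+1)h}e^{A_e\tau}d\tau$, $j=0,\dots,n$, span $\R[A_e]$.

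The input on an interval ending at $t'$ contributes
\[
\int_0^{(n+1)h}e^{A_e\tau}\col(0,u_i(t'-\tau))\,d\tau
\]
to the corresponding column of $\col(X_i,U_i)$. This vector ranges over the controllable subspace of $(A_e,\col(0,I))$, which is $\R^{n+m}$. By causality, the affine map from the input values to $\col(X_i,U_i)$ is onto. So is the map to $\col(X,U)$, which has at least $n+p$ columns.

It now suffices to show that almost every $\col(X,U)\in\R^{(n+m)\times(n+p)}$ satisfies \eqref{cB}. The matrices for which $\lambda_1X-\lambda_2X^+$ loses row rank at some $(\lambda_1,\lambda_2)\ne0$ form an algebraic set, by elimination of the homogeneous variables $(\lambda_1,\lambda_2)$. By Heymann's lemma \cite{heymann}, there are a matrix $L$ and a vector $u_0$ with $(A_\star+B_\star L,B_\star u_0)$ controllable. Thus $\left[\begin{smallmatrix}I&0&0\\L&u_0&0\end{smallmatrix}\right]$ lies outside that set, which is therefore proper. By Assumption \ref{a3}, the last test in \eqref{cB} also fails only on a proper algebraic set.

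(iii) Here $d=1$, and $\col(X,U)$ can be any matrix with $n+p-1$ columns, by the proof of (ii). Choose $L_0$ with $A_0=A_\star+B_\star L_0$ Hurwitz. By Assumption \ref{a3}, $CA_0^{-1}B_\star$ has rank $p$. Choose $L_1\in\R^{m\times(p-1)}$ such that $CA_0^{-1}B_0$ has rank $p-1$, where $B_0=B_\star L_1$. Take $\col(X,U)=\left[\begin{smallmatrix}I&0\\L_0&L_1\end{smallmatrix}\right]$.

The only eigenvalue of $\hat A_0$ in $\CP$ is $0$, and it is semisimple. At $\lambda=0$, \eqref{pbh} reduces to $\eta^TCA_0^{-1}B_0=0$, whose solutions form a line. So $\Lambda$ is the $1\times1$ zero matrix, and $W_x\ne0$ by \eqref{adm}. Since $k=m-p+1<\rho(g)$, \eqref{cC} holds. All nearby data have a normal form with the same properties.
\end{proof}

For a concrete comparison, we take the dimensions used in \cite{lin2025}: $n=10$, $m=8$, $p=4$, $q=20$, $n_z=40$ and $N=5$. TABLE \ref{tab} lists the rank requirements, the first two as computed in \cite{lin2025}. For controllable followers, rank $14$ is generically sufficient and is reached with $24$ intervals recorded by a single follower. Since $N$ is odd, no control law over $\mathcal G$ can be guaranteed from data of lower rank.

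\begin{table}[!ht]
\caption{Rank requirements for the example of \cite{lin2025}}\label{tab}
\centering
\begin{tabular}{|l|c|}\hline
Method & Required rank\\\hline
Reference \cite{gao2022} & 7675\\\hline
Improved algorithms of \cite{lin2025} & 1555\\\hline
Reference \cite{zhu2026}, for one plant & 78\\\hline
Regression for $(A,B,E_i)$ with $v$ measured & 38\\\hline
Condition \eqref{cB}, after removing the $d=10$ modes & 14\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec6}
In this paper, we have studied which noise-free data allow a linear time-invariant law to solve the CORP for unknown identical followers. First, we have given three sufficient conditions with explicit control laws. Second, we have shown that, for nondegenerate data, one of them is necessary. Third, for controllable followers, we have reduced the rank requirement to $n+p$ and shown that at most one further unit can be saved. For constant exogenous signals, the Radon--Hurwitz numbers of the component sizes decide whether this saving is possible. The degenerate case with $\rank W_x=2$ remains open, as do exact conditions for noisy data.

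\begin{thebibliography}{99}
\bibitem{su2011} Y. Su and J. Huang, ``Cooperative output regulation of linear multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
\bibitem{su2013} Y. Su, Y. Hong, and J. Huang, ``A general result on the robust cooperative output regulation for linear uncertain multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.
\bibitem{cai2022} H. Cai, Y. Su, and J. Huang, \emph{Cooperative Control of Multi-Agent Systems: Distributed-Observer and Distributed-Internal-Model Approaches}. Springer, 2022.
\bibitem{FW} B. A. Francis and W. M. Wonham, ``The internal model principle of control theory,'' \emph{Automatica}, vol. 12, 1976.
\bibitem{huang2004} J. Huang, \emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.
\bibitem{gao2022} W. Gao, M. Mynuddin, D. C. Wunsch, and Z.-P. Jiang, ``Reinforcement learning-based cooperative optimal output regulation via distributed adaptive internal model,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol. 33, 2022.
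\bibitem{lin2025} L. Lin and J. Huang, ``Data-driven cooperative output regulation via distributed internal model,'' arXiv:2502.14336, 2025.
\bibitem{hlin2026} H. Lin and J. Huang, ``Data-driven output-based cooperative output regulation for unknown linear systems,'' arXiv:2612.09202, 2026.
\bibitem{zhu2026} Y. Zhu, L. Lin, and J. Huang, ``An efficient policy iteration method for output regulation via the internal model principle,'' arXiv:2612.38898, 2026.
\bibitem{hu2024} Z. Hu, C. De Persis, J. W. Simpson-Porco, and P. Tesi, ``Data-driven harmonic output regulation of a class of nonlinear systems,'' arXiv:2408.13914, 2024.
\bibitem{bosso2025} A. Bosso, M. Borghesi, A. Iannelli, G. Notarstefano, and A. R. Teel, ``Data-driven control of continuous-time LTI systems via non-minimal realizations,'' arXiv:2505.22505, 2025.
\bibitem{liu2025} W. Liu, Y. Li, J. Sun, G. Wang, K. You, L. Xie, and J. Chen, ``Data-driven internal model control for output regulation,'' arXiv:2505.09255, 2025.
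\bibitem{waarde2020} H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{trentelman2022} H. L. Trentelman, H. J. van Waarde, and M. K. Camlibel, ``An informativity approach to the data-driven algebraic regulator problem,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.
\bibitem{jiao2021} J. Jiao, H. J. van Waarde, H. L. Trentelman, M. K. Camlibel, and S. Hirche, ``Data-driven output synchronization of heterogeneous leader-follower multi-agent systems,'' in \emph{Proc. 60th IEEE Conf. Decision and Control}, 2021.
\bibitem{zhuchen2024} L. Zhu and Z. Chen, ``Data informativity for robust output regulation,'' \emph{IEEE Trans. Autom. Control}, vol. 69, 2024.
\bibitem{shakouri2025} A. Shakouri, H. J. van Waarde, T. M. J. T. Baltussen, and W. P. M. H. Heemels, ``Data-driven stabilization using prior knowledge on stabilizability and controllability,'' arXiv:2510.25452, 2025.
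\bibitem{gul2026} K. M. Gul and S. B. Sarsilmaz, ``Robust cooperative output regulation of discrete-time heterogeneous multi-agent systems,'' arXiv:2603.07783, 2026.
\bibitem{adams1962} J. F. Adams, ``Vector fields on spheres,'' \emph{Ann. of Math.}, vol. 75, 1962.
\bibitem{alp1965} J. F. Adams, P. D. Lax, and R. S. Phillips, ``On matrices whose real linear combinations are nonsingular,'' \emph{Proc. Amer. Math. Soc.}, vol. 16, 1965.
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{milnor} J. W. Milnor and J. D. Stasheff, \emph{Characteristic Classes}. Princeton Univ. Press, 1974.
\bibitem{heymann} M. Heymann, ``Comments on `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
\end{thebibliography}
\end{document}
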